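\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\UWG}{\mathrm{UWG}}
\newcommand{\OVB}{\mathrm{OVB}}
\newcommand{\Var}{\mathrm{Var}}

\title{\textbf{Adjusting Wage Gaps for Many Representations at Once}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Estimates of wage gaps that control for a learned representation are usually justified by assuming that its omitted variable bias vanishes faster than $n^{-1/2}$. We ask what can be guaranteed without this assumption. We require i.i.d.\ data, bounded wages, overlap, and a finite but arbitrarily large set of career histories. The wage and propensity functions are otherwise arbitrary. For any family of regression specifications of pseudo-dimension $d=o(\sqrt n/\log^2 n)$, we learn two scalar functions of history. Once they are included as controls, all specifications have the same population unexplained gap, up to $o_P(n^{-1/2})$. If wages have nondegenerate noise, one ordinary Wald interval covers all of these gaps simultaneously. The condition on $d$ is optimal up to logarithms.

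The common value depends on the training data and need not equal the gap given the full history, so we also study how close to that gap one can get. For $e^D$ representations with $J$ values each, our error exceeds the smallest \emph{worst-refinement bias} in the family by at most order $n^{-1/2}+D/n+(J/n)^{2/3}$, up to logarithms. Among benchmarks that depend only on the joint law of the representation and the nuisance functions, and that vanish for sufficient representations, none smaller is attainable. The remainder is optimal up to logarithms when $J\le n^{1/4}$. The results are statistical: the procedure is not computationally efficient.
\end{abstract}

Foundation models let researchers control for objects, such as entire careers, that are too complex to enter a regression directly. The model compresses the object into a representation, and the analysis conditions on the representation. Vafa, Athey and Blei (2024) use this approach to measure how much of the gender wage gap is unexplained by career history. They observe that compression creates omitted variable bias, and they prove that inference is valid if, among other conditions, fine-tuning makes this bias $o_P(n^{-1/2})$.

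Their work leaves open what fine-tuning can actually deliver. The bias cannot be computed from data, and their three fine-tuning objectives come without a guarantee that it is small. The choice among objectives matters. Their adjusted wage ratios range from 90.4\% to 93.4\%, with reported standard errors of 0.1 percentage points. Whichever number is published, a reader can ask whether one more representation would change it.

In this paper, we show that this question can be settled in advance for a whole family of representations, with no model for wages or for group membership. We construct two scalar controls, after which no member of the family moves the population regression estimate of the gap by more than $o_P(n^{-1/2})$. The family may be infinite, and its span may have dimension far above $n$. A critic may pick from it with full knowledge of the population. Relative to the family, negligible omitted variable bias is then something an algorithm achieves and no longer has to be assumed.

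We next ask in what sense fine-tuning can minimize a bias that it cannot observe. For finite-valued representations we give an exact answer. No method can uniformly compete with the least biased member of a family. It is possible to compete with the member whose bias \emph{stays} smallest when further controls are added, and within a natural class of benchmarks this is the best attainable.

Both results come from one objective. The omitted variable bias is a difference of two prediction errors, one for the sum and one for the difference of the expected wage and the propensity odds. We train a predictor for each until the family can improve neither, even with access to both predictions. Because the unexplained gap has the same form as the average treatment effect on the treated, the results apply to causal estimation under unconfoundedness as well.

\section{Explaining Wage Gaps with a Family of Representations}

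Each worker has a career history $X\in\X$, a group $A\in\{0,1\}$ and a log-wage $Y$. Workers are drawn i.i.d.\ from $P$. Write
\[
\mu(x)=\E[Y\mid X=x,A=0],\qquad e(x)=P(A=1\mid X=x),\qquad \omega(x)=\frac{e(x)}{1-e(x)},
\]
and $p=P(A=1)$. The gap unexplained by the full history is $\UWG=\E[Y-\mu(X)\mid A=1]$.

Fix a known constant $M\ge3$. We call $P$ \textbf{admissible} if $\X$ is finite, $Y\in[0,1]$ after rescaling, $e(X)\le1-1/M$, and $p\ge1/M$. No bound below depends on the size of $\X$. The letters $c$ and $C$ denote positive constants that depend only on $M$.

Let $\langle f,g\rangle=\E[(1-A)f(X)g(X)]$, with norm $\|\cdot\|$. For a linear space $V$ of functions of history that contains the constants, let $\Pi_V$ be the orthogonal projection onto $V$, and define
\[
\UWG(V)=\E[Y-(\Pi_V\mu)(X)\mid A=1].
\]
When $V$ is spanned by a list of regressors, this is the population Oaxaca--Blinder unexplained gap. When $V$ consists of all functions of a representation $\lambda$, it is the nonparametrically adjusted gap $\UWG(\lambda)$ of Vafa et al.\ (2024), with bias $\OVB(\lambda)=\UWG(\lambda)-\UWG$.

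\subsection*{Omitted variable bias is a difference of prediction errors}

Define the two targets $z_+=\mu+\omega$ and $z_-=\mu-\omega$. Then
\begin{equation}\label{eq:ovb}
\UWG(V)-\UWG=\frac{\langle\mu-\Pi_V\mu,\ \omega-\Pi_V\omega\rangle}{p}
=\frac{\|z_+-\Pi_Vz_+\|^2-\|z_--\Pi_Vz_-\|^2}{4p}.
\end{equation}
The first equality is the known bias formula (Chernozhukov et al., 2022; Vafa et al., 2024). The second is polarization.

Let $R=(R_+,R_-)$ be any two functions of history, viewed as predictions of $z_+$ and $z_-$. They imply a wage model $\hat\mu=(R_++R_-)/2$ and an odds model $\hat\omega=(R_+-R_-)/2$. The augmented inverse probability weighted score and its population value are
\[
\chi_R=\{A-(1-A)\hat\omega(X)\}\{Y-\hat\mu(X)\},\qquad \psi_R=\E[\chi_R]/p,
\]
where the expectation holds $R$ fixed. This value obeys a parallel identity:
\begin{equation}\label{eq:aipw}
\psi_R-\UWG=\frac{\|z_+-R_+\|^2-\|z_--R_-\|^2}{4p}.
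\end{equation}
Appendix A derives both identities. We cannot hope to make either error in \eqref{eq:aipw} small. For $\UWG(V)$ to be close to $\psi_R$, however, we only need these errors to be close to those in \eqref{eq:ovb}.

\subsection*{Two learned controls make all specifications agree}

A \textbf{specification} is a linear space $S$ of functions $f(x,r)$ on $\X\times\mathbb R^2$ that contains the constants. The argument $r$ is a slot for the learned controls. Filling it gives the space $S[R]=\{x\mapsto f(x,R(x)):f\in S\}$. Specifications may interact the controls with history in any way.

The size of a family $\mathcal S$ of specifications is the \textbf{pseudo-dimension} $d$ of the union of its members. This is the largest number of triples $(x,r,t)$ on which the indicators $1\{f(x,r)\ge t\}$ realize every pattern. For $N$ specifications of dimension at most $k$,
\begin{equation}\label{eq:union}
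d\le C(k+\log N),
\end{equation}
because Sauer's lemma gives $2^d\le N(\mathrm{e}d/k)^k$ whenever $d\ge k$. For piecewise linear networks built on frozen pretrained features, $d$ is at most of the order of the number of trainable weights times the depth, up to a logarithm (Bartlett et al., 2019).

\begin{theorem}\label{thm:main}
Fix $m\ge2$, $\alpha\in(0,1/2]$ and a resolution $\delta\in[1/m,1]$, and let $L=\log(m/\alpha)$. Suppose that:
\begin{enumerate}
\item $P$ is admissible.
\item The family $\mathcal S$ is fixed before the survey data are seen and has pseudo-dimension $d$.
\end{enumerate}
From $2m$ workers, sum-and-difference fine-tuning (defined below) returns functions $R_+,R_-:\X\to[-M,M]$ with at most $C/\delta$ values each. With probability at least $1-\alpha$, for all $S\in\mathcal S$ simultaneously,
\begin{align*}
\UWG(S[R])&\le\psi_R+\varepsilon\qquad\text{if } R_+\in S[R],\\
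\UWG(S[R])&\ge\psi_R-\varepsilon\qquad\text{if } R_-\in S[R],
\end{align*}
where $\varepsilon=C(dL^2/m+\delta^2)$.
\end{theorem}

No specification needs to be correct, or even nearly correct, and the controls need not converge. The error nevertheless scales as $d/m$. A first-order error of $\sqrt{d/m}$ would be at least as large as the sampling error, whereas this one can be negligible beside it.

To use the theorem for inference, freeze $R$ and take $n$ further workers. With $\hat p=\max\{n^{-1}\sum_iA_i,\ 1/(2M)\}$, set
\[
\hat\psi=\frac1{n\hat p}\sum_{i=1}^n\chi_{R,i},\qquad
\hat\sigma^2=\frac1{n\hat p^2}\sum_{i=1}^n(\chi_{R,i}-A_i\hat\psi)^2 .
\]
Let $\Lambda$ be a family of vector-valued representations, such as all those a fine-tuning pipeline can reach. For $\lambda\in\Lambda$, let $S_\lambda$ be spanned by $1$, $r_+$, $r_-$ and the coordinates of $\lambda(x)$.

\begin{theorem}\label{thm:wald}
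Apply Theorem \ref{thm:main} to $\{S_\lambda:\lambda\in\Lambda\}$ with $\alpha=\delta=1/m$. Let $n\to\infty$, where $\X$, $P$, $\Lambda$ and $m$ may change with $n$. Suppose that:
\begin{enumerate}
\item $P$ is admissible and $\E[A\,\Var(Y\mid X,A)]$ is bounded away from zero.
\item $d\log^2(m)/m=o(n^{-1/2})$.
\end{enumerate}
Then $\sup_{\lambda}|\UWG(S_\lambda[R])-\psi_R|=o_P(n^{-1/2})$ and $\sqrt n(\hat\psi-\psi_R)/\hat\sigma\to\mathcal N(0,1)$. For every $t>0$, with $\Phi$ the standard normal distribution function,
\[
P\Big(\UWG(S_\lambda[R])\in\big[\hat\psi\pm t\hat\sigma/\sqrt n\big]\ \text{ for all }\lambda\in\Lambda\Big)\to2\Phi(t)-1 .
\]
\end{theorem}

The usual critical value therefore gives simultaneous coverage over the whole family. If $d=o(\sqrt n/\log^2n)$, the second condition holds for some $m=o(n)$, so training uses a vanishing share of the data. Appendix C proves that the same agreement can be arranged for the coefficient on $A$ in a pooled least squares regression, assuming overlap only on average.

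\subsection*{Fine-tuning can compete with the best representation}

Agreement among specifications does not say how far $\psi_R$ is from the full-history gap. To study this distance we turn to nonparametric adjustment for finite-valued representations, such as clusterings of an embedding.

Say that $\lambda'$ \textbf{refines} $\lambda$ if $\lambda$ is a function of $\lambda'$. Let $I(\lambda)$ be the smallest interval containing $\UWG(\lambda')$ for every refinement $\lambda'$. It is the range of answers available to an analyst who controls for at least $\lambda$, and it contains $\UWG$. Define the \textbf{worst-refinement bias}
\[
\OVB^*(\lambda)=\max\{|\OVB(\lambda')|:\lambda'\text{ refines }\lambda\}.
\]

\begin{theorem}\label{thm:oracle}
Let $P$ be admissible, and let $\Lambda$ be a fixed family of at most $e^D$ representations with at most $J$ values each. For $m,\alpha,L$ as in Theorem \ref{thm:main}, sum-and-difference fine-tuning returns controls such that, with probability at least $1-\alpha$,
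\begin{equation}\label{eq:bracket}
\max_{\lambda\in\Lambda}\UWG(\lambda,R_+)-\varepsilon\ \le\ \psi_R\ \le\ \min_{\lambda\in\Lambda}\UWG(\lambda,R_-)+\varepsilon ,
\end{equation}
where $\varepsilon=C\{DL^2/m+(JL^2/m)^{2/3}\}$. On this event $\psi_R$ is within $\varepsilon$ of every interval $I(\lambda)$. With $m=n$ and $\alpha=1/n$,
\begin{equation}\label{eq:oracle}
\E|\hat\psi-\UWG|\le\min_{\lambda\in\Lambda}\OVB^*(\lambda)+C\left\{\frac1{\sqrt n}+\frac{D\log^2n}{n}+\Big(\frac{J\log^2n}{n}\Big)^{2/3}\right\}.
\end{equation}
\end{theorem}

Inequality \eqref{eq:bracket} can be read as the outcome of a dispute between two analysts. The first publishes $R_+$, and no representation added to it raises the gap above $\psi_R+\varepsilon$. The second publishes $R_-$, and no representation added to it lowers the gap below $\psi_R-\varepsilon$. Each side can enforce the same number.

Inequality \eqref{eq:oracle} has leading constant one, although the procedure never estimates $\OVB^*$. To gauge this benchmark, let $\Delta^\mu_j$ and $\Delta^\omega_j$ be the residuals of $\mu$ and $\omega$ after projection on the functions of $\lambda$, restricted to the stratum $\{\lambda=j\}$. Appendix A shows that
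\begin{equation}\label{eq:size}
\OVB^*(\lambda)\le\frac1{2p}\sum_j\Big(\|\Delta^\mu_j\|\,\|\Delta^\omega_j\|+|\langle\Delta^\mu_j,\Delta^\omega_j\rangle|\Big).
\end{equation}
The right side never exceeds the familiar bound, the product of the two overall prediction errors divided by $p$. It can be zero when both of those errors are large.

Using one control at a time matters here. Stratifying on both, Theorem \ref{thm:main} gives $|\UWG(\lambda,R_+,R_-)-\psi_R|\le C(L\sqrt{J/m}+DL^2/m)$ for all $\lambda$. When $m=n$, this bound is not $o(n^{-1/2})$ even for binary representations.

\subsection*{Relationship to causal methods}

Existing theory reaches the full-history estimand through conditions on the representation or on nuisance errors (Chernozhukov et al., 2018; Vafa et al., 2024). The closest work is Aradillas Fern\'andez et al.\ (2026). They obtain inference for the target of a single fixed or tuned representation and, under a rate condition, for the projection on everything a pipeline can express. They point out that the target moves at first order with the representation. Theorems \ref{thm:main} and \ref{thm:wald} show that two learned controls remove this movement across the family, with no rate condition on the nuisances.

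Gu (2026), building on Gu et al.\ (2026), estimates a partially linear coefficient with error of the order of $n^{-1/2}$ plus the product of two approximation errors plus a squared stochastic error. The $d/m$ term here is of the last kind. Van der Laan et al.\ (2024) use calibration to obtain inference when one nuisance is estimated well. These results give $\sqrt n$-inference when the approximation errors are small enough. Theorem \ref{thm:wald} also applies when both are of constant order, and Theorems \ref{thm:oracle} and \ref{thm:bench} identify the exact quantity that replaces their product.

Sensitivity to the choice of controls is an old concern (Leamer, 1983). Berk et al.\ (2013) cover all specifications by widening their intervals, by a factor that can grow as the square root of the number of regressors. Ghosh and Rothenh\"ausler (2025) reconcile candidate adjustment sets by reweighting the population. We keep the population and the critical value, and change the specifications by adding two regressors.

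Our tools come from forecasting. Predictors that a class of auditors cannot improve are the subject of multicalibration (H\'ebert-Johnson et al., 2018; Globus-Harris et al., 2023), which Kim et al.\ (2022) connect to propensity adjustment. Multicalibrating a two-dimensional prediction to accuracy $\epsilon$ takes about $\epsilon^{-4}$ samples (Collina et al., 2026). This corresponds to a squared error of $n^{-1/2}$, the boundary that the sum and difference targets let us cross. Advice that depends on the forecast appears in Chernov et al.\ (2010), and fixed points with random rounding in Kakade and Foster (2008). Confining forecasts at frequent inputs to confidence intervals is a device from deterministic multicalibration (Noarov and Roth, 2026). The endpoints of $I(\lambda)$ solve a deterministic version of the disclosure problem of Rayo and Segal (2010).

\subsection*{Sum-and-Difference Fine-Tuning}

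Put $W=1-A$ and $Z_\pm=(1-A)Y\pm A$, so that $z_\pm(x)=\E[Z_\pm\mid X=x]/\E[W\mid X=x]$. Let $\Gamma$ be the coarsest equally spaced grid from $-M$ to $M$ with spacing at most $\delta$. For $v\in[-M,M]^2$, let $\kappa_v$ be the law on $\Gamma^2$ obtained by rounding each coordinate independently to a neighboring grid point, preserving its mean. Split the training workers into two batches of size $m$.

\paragraph{First batch: candidates and intervals.}
Clip each function in $\bigcup\mathcal S$ to $[-M,M]$ and round it down to the grid $\{-M,-M+1/m,\dots\}$. Group the resulting functions by their values at the first-batch histories and all $r\in\Gamma^2$. Keep one from each group, and call this set $F$. For a history $x$ that occurs $n_x$ times in the first batch, define the intervals
\[
K_\pm(x)=\Big\{v\in[-M,M]:\Big|\sum_{i:X_i=x}(Z_{\pm,i}-W_iv)\Big|\le6M\sqrt{n_xL}\Big\}.
\]
Replace an empty interval by $[-M,M]$. Write $f_\pm(x,r)$ for $f(x,r)$ clipped to $K_\pm(x)$.

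\paragraph{Second batch: one pass in sorted order.}
Give every $f\in F$ two weights $\pi_+(f)=\pi_-(f)=1$, and let $\eta=c/L$. Visit each element $x$ of $\X$ once, in a fixed order, and do the following.
\begin{enumerate}
\item Take the lexicographically smallest $v=v(x)\in K_+(x)\times K_-(x)$ such that
\begin{equation}\label{eq:fixed}
\sum_{f\in F}\pi_\pm(f)\,\E_{r\sim\kappa_v}\big[f_\pm(x,r)-v_\pm\big]=0\quad\text{for both signs.}
\end{equation}
A solution exists by Brouwer's theorem, because the weighted averages of $\E_{\kappa_v}f_\pm$ map this rectangle continuously into itself.
\item Draw $R(x)\sim\kappa_v$, and set $\phi_{\pm,f}=f_\pm(x,R(x))-v_\pm$.
\item Multiply $\pi_\pm(f)$ by $\exp\{\eta G_{\pm,f}(x)\}$, where the sum in
\[
G_{\pm,f}(x)=\sum_{i:X_i=x}\Big\{\phi_{\pm,f}\,(Z_{\pm,i}-W_iv_\pm)-\tfrac14W_i\phi_{\pm,f}^2\Big\}
\]
runs over the second batch.
\end{enumerate}
A candidate gains weight when moving halfway toward it would have improved the prediction. Weights change only at observed histories. Each history receives its controls once, before its own second-batch workers are used, so the output is an ordinary function of history.

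\section{Limits of Debiasing}

One might hope to replace $\OVB^*$ in \eqref{eq:oracle} by $|\OVB|$, or by something in between. Call $b(\lambda,P)\ge0$ a \textbf{benchmark} if it depends only on the joint law of $(\lambda(X),\mu(X),e(X))$ and vanishes whenever $\mu$ and $e$ are functions of $\lambda$. Examples are $|\OVB(\lambda)|$, the product of prediction errors, and the right side of \eqref{eq:size}.

Call $b$ \textbf{attainable} if for each $J$ there is a sequence $a_n\to0$ with the following property. For every finite $\X$ and every pair $\Lambda$ of representations with at most $J$ values, some estimator $\tilde\psi$ based on $n$ workers satisfies
\[
\E|\tilde\psi-\UWG|\le\min_{\lambda\in\Lambda}b(\lambda,P)+a_n\quad\text{for all admissible }P .
\]

\begin{theorem}\label{thm:bench}
Every attainable benchmark satisfies $b(\lambda,P)\ge\OVB^*(\lambda)$ for all $\lambda$ and all admissible $P$.
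\end{theorem}

In particular, no multiple of $|\OVB|$ is attainable. Let $X=(s,t)$ be uniform on $\{\pm1/8\}^2$ in group $0$, with $\mu=\frac12+s+t$ and $\omega=1+s-t$. By \eqref{eq:ovb}, the constant representation is unbiased but its refinement $t$ is biased. A representation may be unbiased because what it discards about wages is uncorrelated with what it discards about group membership. Without further information, no method can be sure to profit from having it in the family.

The next result concerns the remainder terms.

\begin{theorem}\label{thm:lower}
Let $2\le D\le n$ and $2\le J\le n$.
\begin{enumerate}
\item[(a)] There are a finite $\X$ and a family $\Lambda$ of at most $e^D$ binary representations with the following property. For every estimator $\tilde\psi$ based on $n$ workers, there is an admissible $P$ under which some $\lambda\in\Lambda$ determines $\mu$ and $e$, and yet
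\[
|\tilde\psi-\UWG|\ge c\,(n^{-1/2}+D/n)\quad\text{with probability at least }1/4.
\]
\item[(b)] There are a finite $\X$ and a family $\Lambda$ of at most $e^D$ representations with at most $J$ values such that, for every such estimator, some admissible $P$ gives
\[
\max_{\lambda\in\Lambda}\mathrm{dist}(\tilde\psi,I(\lambda))\ge c\,\big\{n^{-1/2}+D/n+(JD/n^2)^{2/5}\big\}
\]
with probability at least $1/4$.
\end{enumerate}
\end{theorem}

In part (a), every regression that includes the right $\lambda$ has gap exactly $\UWG$, and $\OVB^*(\lambda)=0$. The family has $d\le CD$ by \eqref{eq:union}. So no choice of learned controls, however many, allows all specifications to be estimated by one number at a worst-case rate faster than $n^{-1/2}+d/n$. The dimension condition in Theorem \ref{thm:wald} is thus optimal up to logarithms, as is the remainder in \eqref{eq:oracle} when $J\le n^{1/4}$.

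Part (b) shows that the exponent $1/4$ is also a real threshold. When $D=\sqrt n$ and $J/n^{1/4}\to\infty$, no estimator comes uniformly within $O_P(n^{-1/2})$ of every $I(\lambda)$.

\section{Discussion}

Under bounded wages and overlap, fine-tuning can neutralize every omitted variable in a prespecified regression family of dimension almost $\sqrt n$. Its distance from the full-history gap is governed by the worst-refinement bias. These findings also bear on the interpretation of robustness checks. Since agreement across specifications can be arranged for every admissible population, such agreement says nothing by itself about variables outside the family.

Several limitations remain. The value $\psi_R$ can differ between training samples when no representation in the family is accurate. The procedure may maintain exponentially many weights, and we do not show that gradient descent reproduces it. The dimension condition excludes unrestricted fine-tuning of a large network on a small survey, although Theorem \ref{thm:lower} shows that some such restriction is necessary. Finally, the upper and lower bounds need not match when $J>n^{1/4}$, and we do not know the optimal rate there.

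\section*{References}
{\small
Aradillas Fern\'andez, A., Chernozhukov, V., Cinelli, C., Klaassen, S., Newey, W., Spindler, M., Teichert-Kluge, J. and Vijaykumar, S. (2026). Pragmatic DML with AI-learned representations. arXiv:2610.01935.

Bartlett, P., Harvey, N., Liaw, C. and Mehrabian, A. (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{JMLR} 20.

Berk, R., Brown, L., Buja, A., Zhang, K. and Zhao, L. (2013). Valid post-selection inference. \emph{Annals of Statistics} 41.

Blumer, A., Ehrenfeucht, A., Haussler, D. and Warmuth, M. (1989). Learnability and the Vapnik--Chervonenkis dimension. \emph{Journal of the ACM} 36.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. \emph{Annals of Statistics} 45.

Chernov, A., Kalnishkan, Y., Zhdanov, F. and Vovk, V. (2010). Supermartingales in prediction with expert advice. \emph{Theoretical Computer Science} 411.

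Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal} 21.

Chernozhukov, V., Cinelli, C., Newey, W., Sharma, A. and Syrgkanis, V. (2022). Long story short: omitted variable bias in causal machine learning. NBER working paper.

Collina, N., Lu, J., Noarov, G. and Roth, A. (2026). The sample complexity of multicalibration. arXiv:2604.21923.

Ghosh, A. and Rothenh\"ausler, D. (2025). Which covariates to adjust for? Specification-robust causal inference in observational studies. arXiv:2505.08729.

Globus-Harris, I., Harrison, D., Kearns, M., Roth, A. and Sorrell, J. (2023). Multicalibration as boosting for regression. \emph{ICML}.

Gu, Y. (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.

Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

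H\'ebert-Johnson, \'U., Kim, M., Reingold, O. and Rothblum, G. (2018). Multicalibration: calibration for the (computationally-identifiable) masses. \emph{ICML}.

Kakade, S. and Foster, D. (2008). Deterministic calibration and Nash equilibrium. \emph{Journal of Computer and System Sciences} 74.

Kim, M., Kern, C., Goldwasser, S., Kreuter, F. and Reingold, O. (2022). Universal adaptability: target-independent inference that competes with propensity scoring. \emph{PNAS} 119.

Leamer, E. (1983). Let's take the con out of econometrics. \emph{American Economic Review} 73.

Noarov, G. and Roth, A. (2026). Optimal deterministic multicalibration and omniprediction. Preprint.

Rayo, L. and Segal, I. (2010). Optimal information disclosure. \emph{Journal of Political Economy} 118.

Robins, J. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Statistics in Medicine} 16.

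Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electronic Journal of Statistics} 3.

Vafa, K., Athey, S. and Blei, D. (2024). Estimating wage disparities using foundation models. arXiv:2409.09894.

van der Laan, L., Luedtke, A. and Carone, M. (2024). Doubly robust inference via calibration. arXiv:2411.02771.
\par}

\appendix

\section{Bias Derivations}

For any function $f$ of history, $\E[Af(X)]=\langle\omega,f\rangle$. Hence $p\,\UWG=\E[AY]-\langle\omega,\mu\rangle$ and
\[
p\{\UWG(V)-\UWG\}=\langle\omega,\mu-\Pi_V\mu\rangle=\langle\omega-\Pi_V\omega,\mu-\Pi_V\mu\rangle .
\]
Similarly, $p\psi_R=\E[AY]-\langle\omega,\hat\mu\rangle-\langle\hat\omega,\mu-\hat\mu\rangle=p\,\UWG+\langle\omega-\hat\omega,\mu-\hat\mu\rangle$. Applying $4\langle f,g\rangle=\|f+g\|^2-\|f-g\|^2$ gives \eqref{eq:ovb} and \eqref{eq:aipw}.

For \eqref{eq:size}, let $\lambda'$ refine $\lambda$, and let $T$ project onto the orthogonal complement of the functions of $\lambda'$. The map $T$ annihilates functions of $\lambda$, and it sends a function supported on one stratum of $\lambda$ to another such function. By \eqref{eq:ovb},
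\[
p\,\OVB(\lambda')=\sum_j\langle\Delta^\mu_j,T\Delta^\omega_j\rangle
=\frac12\sum_j\Big(\langle\Delta^\mu_j,\Delta^\omega_j\rangle+\langle\Delta^\mu_j,(2T-\mathrm{Id})\Delta^\omega_j\rangle\Big).
\]
Since $2T-\mathrm{Id}$ is an isometry, Cauchy--Schwarz gives the bound.

\section{Proof of Theorem 1}

We first show that no function in the family improves either control by much. The lemma is stated for general $(W,Z_+,Z_-)$ because Appendix C uses it again.

\begin{lemma}\label{lem:core}
Let $\X$ be finite, $W\in\{0,1\}$, $|Z_\pm|\le1$ and $P(W=1\mid X)\ge1/M$. Put $z_\pm(x)=\E[Z_\pm\mid X=x]/\E[W\mid X=x]$ and $\|h\|^2=\E[Wh(X)^2]$. Let $\mathcal S,m,\alpha,\delta$ be as in Theorem \ref{thm:main}. With probability at least $1-\alpha$, the output of the procedure satisfies
\[
\|z_\pm-R_\pm\|^2\le\|z_\pm-f(\cdot,R(\cdot))\|^2+C(dL^2/m+\delta^2)
\]
for both signs and all $f\in\bigcup\mathcal S$.
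\end{lemma}

\begin{proof}
Let $q(x)=P(X=x,W=1)$. Then $P(X=x)\le Mq(x)$ and $|z_\pm|\le M$. Histories of probability zero affect neither the weights nor the norms, so we ignore them. Note that $L\ge1$ and $d\ge1$.

\textbf{Step 1: $F$ represents the family.}
The values of a rounded function at $2m$ histories and all $r\in\Gamma^2$ are determined by at most $Cm^4$ indicators $1\{f(x,r)\ge t\}$. By Sauer's lemma there are at most $N=(Cm^4+1)^d$ such arrays of values. Thus $|F|\le N$ and $\log N\le CdL$.

We use the $\epsilon$-net theorem (Blumer et al., 1989). Suppose a family of sets cuts out at most $N'$ subsets of any $2m$ points, and $\epsilon m\ge8$. Then the probability that $m$ i.i.d.\ points miss some member of probability greater than $\epsilon$ is at most $2N'2^{-\epsilon m/2}$.

Apply this, with $N'=N^2$, to the sets of histories at which two rounded functions differ for some $r\in\Gamma^2$. With probability at least $1-\alpha/4$, every rounded function agrees with its representative in $F$, for all $r\in\Gamma^2$, outside a set of probability at most $CdL/m$. Clipping to $[-M,M]$ cannot increase the distance to $z_\pm$, and rounding changes a squared error by at most $C/m$. So each $f\in\bigcup\mathcal S$ has a representative $f'\in F$ such that
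\begin{equation}\label{eq:net}
\|z_\pm-f'(\cdot,R(\cdot))\|^2\le\|z_\pm-f(\cdot,R(\cdot))\|^2+CdL/m\quad\text{for every }R:\X\to\Gamma^2 .
\end{equation}

\textbf{Step 2: the intervals are valid and short.}
Write $|K|$ for the length of an interval. We claim that, with probability at least $1-\alpha/4$,
\begin{equation}\label{eq:width}
z_\pm(x)\in K_\pm(x)\quad\text{and}\quad mq(x)|K_\pm(x)|^2\le C_1L\qquad\text{for all }x,
\end{equation}
where $C_1$ depends only on $M$. Given the first-batch histories, the variables $Z_{\pm,i}-W_iz_\pm(X_i)$ are independent, centered and bounded by $2M$. Hoeffding's inequality and a union bound over the observed histories show that the first statement fails with probability at most $4m\exp(-9L/2)\le\alpha/8$. For unobserved histories, $K_\pm(x)=[-M,M]$.

At most $m$ histories have $mq(x)\ge C_2L$, where $C_2\ge1$. If $C_2$ is large enough, Chernoff's inequality shows that, with probability at least $1-\alpha/8$, all of them satisfy $\sum_{i:X_i=x}W_i\ge mq(x)/2$ and $n_x\le2Mmq(x)$. For these histories,
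\[
|K_\pm(x)|\le\frac{12M\sqrt{n_xL}}{\sum_{i:X_i=x}W_i}\le C\sqrt{\frac{L}{mq(x)}} .
\]
For the other histories, $|K_\pm(x)|\le2M$ suffices. This proves \eqref{eq:width}.

From now on, condition on a first batch that satisfies \eqref{eq:net} and \eqref{eq:width}. Choose the constant in $\eta=c/L$ so that $\eta\le1/(72M^3)$ and $\eta C_1L\le1/8$.

\textbf{Step 3: one history.}
Suppose for now that the second batch has a Poisson number of workers, with mean $m$. The data at different histories are then independent. Fix a sign and drop it from the notation. Fix $x$ and $f\in F$, and condition on all earlier steps and on the draw $R(x)$. Write
\[
u=z(x)-v(x),\qquad\phi=\phi_f,\qquad a=\eta mq(x).
\]
Both $|u|$ and $|\phi|$ are at most $|K(x)|$. By \eqref{eq:width}, $au^2\le1/8$ and $|au\phi|\le1/8$.

One worker contributes $g=\phi(Z-Wv)-W\phi^2/4$ to $G_f(x)$. We have $|g|\le3M|\phi|$ and $|\eta g|\le1$, and
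\[
\E[g\,1\{X=x\}]=q(x)(u\phi-\phi^2/4),\qquad \E[g^2\,1\{X=x\}]\le9M^3q(x)\phi^2 .
\]
For a Poisson sum, $\log\E\exp\{\theta G_f(x)\}=m\,\E[(\exp(\theta g)-1)1\{X=x\}]$. Take $\theta=\pm\eta$, and use $\exp(y)\le1+y+y^2$ for $|y|\le1$ together with $9M^3\eta\le1/8$. This gives
\begin{align}
\E\exp\{\eta G_f(x)\}&\le\exp\{a(u\phi-\phi^2/8)\}\le1+au\phi,\label{eq:up}\\
\E\exp\{-\eta G_f(x)\}&\le\exp\{-a(u\phi-\phi^2/2)\}.\label{eq:down}
\end{align}
The last inequality in \eqref{eq:up} holds because $y=au\phi$ satisfies $y^2\le a\phi^2/8$, and $\exp(y-y^2)\le1+y$ for $y\ge-1/2$.

\textbf{Step 4: the whole pass.}
The quantities $a$ and $u$ do not depend on $f$ or on the draw $R(x)$. Multiply \eqref{eq:up} by $\pi(f)$, sum over $f$, and average over $R(x)$. The linear term vanishes by \eqref{eq:fixed}. The total weight $\sum_f\pi(f)$ is therefore a supermartingale that starts at $|F|\le N$. Let $\alpha'=\alpha/(36\sqrt m)$. By Markov's inequality, with probability at least $1-\alpha'$,
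\[
\eta\sum_xG_f(x)\le\log(N/\alpha')\quad\text{for all }f\in F.
\]
By \eqref{eq:down}, for each $f$ the variable $\exp\sum_x\{a(u\phi-\phi^2/2)-\eta G_f(x)\}$ has expectation at most one. Markov's inequality and a union bound give, with probability at least $1-\alpha'$,
\[
\sum_xa(u\phi-\phi^2/2)\le\eta\sum_xG_f(x)+\log(N/\alpha')\quad\text{for all }f\in F.
\]
Now $2u\phi-\phi^2=u^2-(u-\phi)^2$, and $u-\phi$ is the error of the clipped candidate at $x$. Restoring the signs, we obtain
\begin{equation}\label{eq:regret}
\|z_\pm-v_\pm\|^2-\|z_\pm-f_\pm(\cdot,R(\cdot))\|^2\le\frac{4\log(N/\alpha')}{\eta m}\le\frac{CdL^2}{m}\quad\text{for all }f\in F.
\end{equation}
Since $z_\pm(x)\in K_\pm(x)$, the same bound holds with $f$ in place of $f_\pm$.

\textbf{Step 5: rounding.}
For each sign, $\|z-R\|^2\le\|z-v\|^2+\delta^2-2\sum_xq(x)u(x)\{R(x)-v(x)\}$. The sum is a martingale whose increments are bounded by $q(x)|K(x)|\delta$. By \eqref{eq:width}, the squares of these bounds add up to at most $C_1L\delta^2/m$. Azuma's inequality gives, with probability at least $1-\alpha'$,
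\begin{equation}\label{eq:round}
\|z-R\|^2\le\|z-v\|^2+\delta^2+C\delta L/\sqrt m\le\|z-v\|^2+C(\delta^2+L^2/m).
\end{equation}

\textbf{Step 6: fixed sample size.}
Under Poisson sampling, \eqref{eq:regret} or \eqref{eq:round} fails for some sign with probability at most $6\alpha'$. The actual second batch is the Poisson batch conditioned on having size $m$. That event has probability at least $1/(3\sqrt m)$, so the actual failure probability is at most $18\sqrt m\,\alpha'=\alpha/2$. Steps 1 and 2 account for another $\alpha/2$. Combining \eqref{eq:net}, \eqref{eq:regret} and \eqref{eq:round} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $P$ is admissible, Lemma \ref{lem:core} applies with $W=1-A$ and $Z_\pm=(1-A)Y\pm A$. For $V=S[R]$, define the gains
\[
H_\pm=\|z_\pm-R_\pm\|^2-\|z_\pm-\Pi_Vz_\pm\|^2 .
\]
The projection $\Pi_Vz_\pm$ has the form $f(\cdot,R(\cdot))$ with $f\in S$. On the event of the lemma, therefore, $H_\pm\le C(dL^2/m+\delta^2)$ for every $S$. If $R_+\in V$ then $H_+\ge0$, and if $R_-\in V$ then $H_-\ge0$. Subtracting \eqref{eq:aipw} from \eqref{eq:ovb} gives
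\[
\UWG(V)-\psi_R=\frac{H_--H_+}{4p},
\]
and both inequalities follow because $p\ge1/M$.
\end{proof}

\section{Proofs of Theorems 2 and 3}

Given $R$, the pairs $(\chi_{R,i},A_i)$ are i.i.d.\ and bounded by $C$. Also $|\hat\psi|,|\psi_R|\le C$, and $|\hat p-p|\le|n^{-1}\sum_iA_i-p|$. From
\[
\hat p\,(\hat\psi-\psi_R)=\Big(\frac1n\sum_i\chi_{R,i}-p\psi_R\Big)-\psi_R(\hat p-p)
\]
we obtain
\begin{equation}\label{eq:sampling}
\E\big[\,|\hat\psi-\psi_R|\ \big|\ R\,\big]\le C/\sqrt n .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:wald}]
The second condition forces $m\to\infty$, so $\alpha\to0$. Every $S_\lambda[R]$ contains both controls, and Theorem \ref{thm:main} gives the first claim.

Let $\varphi=(\chi_R-A\psi_R)/p$. Given $R$, this variable is centered and bounded by $C$. Its variance $\sigma_R^2$ is at least $\E[A\,\Var(Y\mid X,A)]$, which is bounded away from zero. With probability tending to one the truncation in $\hat p$ is inactive, and then $\hat\psi-\psi_R=(p/\hat p)\,n^{-1}\sum_i\varphi_i$. By the Berry--Esseen theorem, $\sum_i\varphi_i/(\sigma_R\sqrt n)$ is asymptotically standard normal, uniformly in $R$ and $P$. Chebyshev's inequality and \eqref{eq:sampling} give $\hat p/p\to1$ and $\hat\sigma/\sigma_R\to1$ in probability, with the same uniformity. This proves the second claim. The third follows because $\sqrt n\sup_\lambda|\UWG(S_\lambda[R])-\psi_R|/\hat\sigma=o_P(1)$.
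\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:oracle}]
If $JL^2>m$, the claims hold trivially because all quantities involved are bounded by $C$. Otherwise take $\delta=(JL^2/m)^{1/3}$. For each $\lambda\in\Lambda$ use two specifications: all functions of $(\lambda(x),r_+)$, and all functions of $(\lambda(x),r_-)$, where $r_\pm$ is first rounded to $\Gamma$. These are at most $2e^D$ spaces of dimension at most $CJ/\delta$. By \eqref{eq:union}, $d\le C(J/\delta+D)$, and Theorem \ref{thm:main} gives \eqref{eq:bracket}.

Both $(\lambda,R_+)$ and $(\lambda,R_-)$ refine $\lambda$. Hence $\psi_R$ is within $\varepsilon$ of $I(\lambda)$, and $|\psi_R-\UWG|\le\OVB^*(\lambda)+\varepsilon$, for every $\lambda$. When $\alpha=1/n$, the failure event contributes at most $C/n$ to the expected error. Adding \eqref{eq:sampling} gives \eqref{eq:oracle}.
\end{proof}

The bound for stratifying on both controls follows in the same way, using spaces of dimension $CJ/\delta^2$ and $\delta=(JL^2/m)^{1/4}$.

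\paragraph{The pooled regression coefficient.}
Let $\beta(V)$ be the population coefficient on $A$ in the least squares regression of $Y$ on $A$ and $V$. Assume only that $\X$ is finite, $Y\in[0,1]$ and $\E[e(X)(1-e(X))]\ge1/M$. Run the procedure with $W=1$, $Z_+=Y$ and $Z_-=A$, and set
\[
\beta_R=\frac{\E[(Y-R_+(X))(A-R_-(X))]}{\E[(A-R_-(X))^2]} .
\]
Let $\varepsilon$ be the error term of Lemma \ref{lem:core}. On the event of that lemma, $|\beta(V)-\beta_R|\le C\varepsilon$ for every $V=S[R]$ that contains both controls.

To see this, let $\Pi$ project onto $V$ in $L^2(P)$. The lemma and Pythagoras' theorem give $\|\Pi Y-R_+\|^2\le\varepsilon$ and $\|\Pi A-R_-\|^2\le\varepsilon$. The residuals $Y-\Pi Y$ and $A-\Pi A$ are orthogonal to $V$. So the numerator and denominator of $\beta_R$ are within $\varepsilon$ of $\E[(Y-\Pi Y)(A-\Pi A)]$ and $\E[(A-\Pi A)^2]$, whose ratio is $\beta(V)$. Both numerators are bounded by $C$ and both denominators are at least $1/M$, which gives the claim.

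\section{Proofs of Theorems 4 and 5}

The first proof adapts the relabeling argument of Robins and Ritov (1997). The second combines a hidden coordinate, as in Cai and Guo (2017), with random signs, as in Robins et al.\ (2009).

\begin{proof}[Proof of Theorem \ref{thm:bench}]
Fix $P$, $\lambda$ and a refinement $\lambda'$, and let $J$ be the number of values of $\lambda'$. Put $k=n^3$ and $\X'=\lambda'(\X)\times\{1,\dots,k|\X|\}$. Regard $\lambda'$ as the first coordinate on $\X'$, and $\lambda$ as a function of it. Let $\tilde\psi$ be the estimator that attainability provides for the pair $\{\lambda,\lambda'\}$ on $\X'$. We may clip it to $[-1,1]$.

We define admissible populations on $\X'$ by drawing $(X,A,Y)\sim P$ and replacing $X$.
\begin{itemize}
\item Under $P_0$, the new history is $(\lambda'(X),U)$, where $U$ is an independent uniform label. Here $\lambda'$ determines both nuisances, so $b(\lambda',P_0)=0$. The full-history gap is $\UWG_P(\lambda')$.
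\item For a bijection $\tau:\X\times\{1,\dots,k\}\to\{1,\dots,k|\X|\}$, the new history under $P_\tau$ is $(\lambda'(X),\tau(X,U'))$, where $U'$ is independent and uniform on $\{1,\dots,k\}$. The law of $(\lambda,\mu,e)$ is the same as under $P$, so $b(\lambda,P_\tau)=b(\lambda,P)$. The full-history gap is $\UWG_P$.
\end{itemize}
Draw $\tau$ uniformly, and then draw $n$ workers from $P_\tau$. Given that their values of $U'$ are distinct, their labels are a uniform sample without replacement, independent of the variables $(\lambda'(X_i),A_i,Y_i)$. The same is true under $P_0$ given that the values of $U$ are distinct. Each condition fails with probability at most $n^2/(2k)$. The two sampling laws are therefore within total variation $1/n$, and the two means of $\tilde\psi$ differ by at most $2/n$. It follows that
\[
|\UWG_P(\lambda')-\UWG_P|\le a_n+2/n+b(\lambda,P)+a_n .
\]
Let $n\to\infty$ and maximize over $\lambda'$.
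\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\textbf{Construction.}
Fix integers $B,k\ge1$ and a number $0<a\le1/(16k)$. Let $N=\lfloor e^D\rfloor-1\ge e^D/2$. A history is $x=(g,i,j,\xi)$, with $g\in\{1,\dots,B\}$, $i,j\in\{1,\dots,k\}$ and $\xi\in\{\pm1\}^N$. Let $Q$ be uniform on histories, and put $t_i=\{i-(k+1)/2\}/(8k)$. For $l\le N$ and an array of signs $\sigma=(\sigma_{gij})$, define
\[
s(x)=t_i+a\sigma_{gij}\xi_l,\qquad t(x)=t_j,\qquad\mu=\tfrac12+s+t,\qquad\omega=1+s-t .
\]
Under $P_{l,\sigma}$, let $P(X=x,A=0)=Q(x)/2$ and $P(X=x,A=1)=Q(x)\omega(x)/2$. Wages are Bernoulli with mean $\mu(x)$ in group $0$, and zero in group $1$. Let $P_0$ be the same population with $a=0$.

Since $|s|,|t|\le1/16$ and $\E_Q\omega=1$, these are admissible distributions. Their gaps are $-\E_Q[\mu\omega]$, which equals $-\frac12$ under $P_0$ and $-\frac12-a^2$ under every $P_{l,\sigma}$. The family $\Lambda$ consists of $\lambda_0=(g,j)$ and $\lambda_l=(g,i,\xi_l)$ for $1\le l\le N$. It has at most $e^D$ members, with at most $2Bk$ values each.

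\textbf{The intervals determine the gap.}
By \eqref{eq:ovb}, every representation $\lambda'$ satisfies
\[
\OVB(\lambda')=\E_Q\Var_Q(s\mid\lambda')-\E_Q\Var_Q(t\mid\lambda').
\]
If $\lambda'$ refines $\lambda_0$, the second term vanishes, so $\OVB(\lambda')\ge0$. Under $P_{l,\sigma}$ or $P_0$, within a stratum of $\lambda_l$, the value of $s$ depends only on $j$ and varies by at most $2a\le1/(8k)$. So $|s(x)-s(x')|\le|t(x)-t(x')|$ within that stratum. A variance is half the mean squared difference of two independent copies, so $\OVB(\lambda')\le0$ whenever $\lambda'$ refines $\lambda_l$. In all of these populations, then,
\begin{equation}\label{eq:pin}
\max_{\lambda\in\Lambda}\mathrm{dist}(\tilde\psi,I(\lambda))\ge|\tilde\psi-\UWG| .
\end{equation}

\textbf{The populations are hard to distinguish.}
Let $\ell_{l,\sigma}$ be the likelihood ratio of one worker relative to $P_0$. Summing over the three possible values of $(A,Y)$ gives
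\[
\E_0[\ell_{l,\sigma}\ell_{l',\sigma'}]=1+1\{l=l'\}\,\frac{a^2}{Bk^2}\sum_{g,i,j}\gamma_{ij}\sigma_{gij}\sigma'_{gij}.
\]
Here $\gamma_{ij}=\frac12\{1/\omega+1/\mu+1/(1-\mu)\}$ is evaluated under $P_0$, and $0<\gamma_{ij}\le3$. Mix the $n$-sample laws uniformly over $(l,\sigma)$. Using $1+y\le\exp(y)$, and then either the trivial bound or Hoeffding's lemma for the signs, the chi-squared divergence of this mixture from $P_0^n$ is at most
\[
\frac1N\exp\Big(\min\Big\{3na^2,\ \frac{9n^2a^4}{2Bk^2}\Big\}\Big).
\]
If the minimum is at most $D/2$, the divergence is at most $2e^{-D/2}<1$, and the total variation distance is at most $1/2$. Le Cam's two-point argument then shows that every estimator has error at least $a^2/2$, with probability at least $1/4$, in one of the populations.

\textbf{Part (a).}
Take $B=k=1$ and $a^2=D/(256n)$. Then $a\le1/16$ and $3na^2\le D/2$, and the binary representation $\lambda_l$ determines $\mu$ and $e$. This gives the term $D/n$.

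For the term $n^{-1/2}$, keep $P_0$ but let wages in group $1$ be Bernoulli with mean $\frac12$ or $\frac12+\frac1{2\sqrt n}$. The gaps differ by $1/(2\sqrt n)$, and the chi-squared divergence is $(1+\frac1{2n})^n-1<1$. Both nuisances are constant in these two populations, so \eqref{eq:pin} holds for them too. Taking the larger of the two lower bounds proves (a).

\textbf{Part (b).}
By \eqref{eq:pin}, part (a) supplies the first two terms. Let $\rho=\{n^2/(JD)\}^{1/5}\ge1$, so that the third term is $\rho^{-2}$. If $J<4\rho$, then $\rho^6\ge n^2/(4D)$, and
\[
\rho^{-2}\le(4D/n^2)^{1/3}\le2\max\{n^{-1/2},D/n\},
\]
so there is nothing more to prove. If $J\ge4\rho$, take $k=\lceil\rho\rceil\le J/2$, $B=\lfloor J/(2k)\rfloor\ge J/(4k)$ and $a=1/(16k)$. Each representation has at most $J$ values, and
\[
\frac{9n^2a^4}{2Bk^2}\le\frac{18n^2}{16^4Jk^5}\le\frac D2,\qquad a^2\ge\frac{\rho^{-2}}{1024}.
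\]
This gives the third term. Choosing the construction that corresponds to the largest of the three terms completes the proof.
\end{proof}

\end{document}
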